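\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}

\begin{center}
\textbf{\Large Ranking Seven or More Covariates Costs One Dimension in\\[3pt] Minimax Tests for Conditional Association under Lipschitz Margins}

\vspace{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The multiscale Cochran-Mantel-Haenszel (CMH) test of Kang, Mao and Ma uses the conditioning variables only through their coordinatewise ranks. We ask how well any test with this invariance can perform. Let $Z\in[0,1]^d$ have an arbitrary unknown density, and let $X$ and $Y$ be binary, with conditional laws that are Lipschitz in Hellinger distance. We test conditional independence against alternatives whose cell probabilities are bounded below and whose conditional log odds ratio is everywhere at least $\rho$. Unrestricted tests detect $\rho\asymp n^{-1/2}\vee n^{-4/(d+4)}$. We prove that for every $d\geq7$ the minimax rate of rank tests is $n^{-4/(d+5)+o(1)}$, so that invariance costs exactly one dimension in the exponent. For $d=5,6$ the loss is also a power of $n$, which we bracket but do not identify. There is no loss in rate for $d\leq3$, and at most a polylogarithmic loss for $d=4$. Finally, when $d\geq 3$, the CMH test on any stratification built from the ranks of $Z$ with at most $n/2$ strata has worst-case Type I error tending to one.
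\end{abstract}

\section{Introduction}

Whether $X$ and $Y$ are independent given $Z$ does not depend on the scale on which each coordinate of $Z$ is recorded. It is natural to ask the same of a test, which amounts to replacing the covariates by their ranks. In classical problems this can be done with no loss of asymptotic efficiency \citep{chernoff}. Conditional independence (CI) is different, because it cannot be tested without restricting the null hypothesis \citep{shah}. The usual restriction is smoothness in $Z$, and smoothness does refer to a scale.

Under smoothness, \citet{neykov} derived minimax rates against alternatives separated in total variation, and \citet{kim} analyzed tests that permute within bins of $Z$. \citet{chen} extended that analysis to small bins chosen from the data. The validity of these tests rests on the conditional laws varying little within a bin, which smoothness guarantees when the bins are small on the original scale.

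\citet{kang} work with the Hellinger-smooth null of \citet{kim} and target associations of homogeneous direction. They aggregate many small strata with the Cochran-Mantel-Haenszel (CMH) statistic. Their strata come from recursive median splits, so their test is invariant under increasing transformations of each covariate. Their guarantees, however, assume that the strata have small Euclidean diameters, which ranks cannot certify. This leaves open how much of the attainable power is compatible with the invariance. Rank-based neighborhoods have also been studied for matching \citep{cattaneo} and for graph correlation coefficients \citep{tran}. Those works analyze particular statistics, and we know of no earlier lower bound that separates rank-based CI tests from unrestricted ones.

We give such a bound for binary $X$ and $Y$, an arbitrary density of $Z$, and alternatives with a uniformly positive log odds ratio. For $d\geq7$ covariates, the best rank test has the exponent of the best unrestricted test with $d+1$ covariates. The bound applies to every rank test, including those that use $X$ and $Y$ to learn the strata. Table~\ref{tab:rates} gives the results in all dimensions. We also show that CMH tests on rank-based strata, such as median splits, lose uniform Type I error (T1E) control already at $d=3$, where a different rank test attains the parametric rate.

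\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
& $d\leq4$ & $d=5$ & $d=6$ & $d\geq7$\\
\midrule
All tests & $1/2$ & $4/9$ & $2/5$ & $4/(d+4)$\\
Rank tests & $1/2$ & in $[2/5,\,3/7]$ & in $[4/11,\,3/8]$ & $4/(d+5)$\\
\bottomrule
\end{tabular}
\caption{Exponent of $1/n$ in the smallest detectable log odds ratio, in the model of Section~\ref{sec:method}.}
\label{tab:rates}
\end{table}

The closest work in technique concerns variance estimation under random design. The unrestricted rate and the use of close pairs come from that literature \citep{robins,shen,aronow}, and we include the first row of Table~\ref{tab:rates} only as a benchmark. Two devices in our lower bound appear in \citet{aronow}: absorbing signed corrections into a design prior common to both hypotheses, and reweighting that prior to cancel the exponential factor in a Poisson likelihood. We also use moment-matched priors \citep{lepski}, in a form where a sparse set of outliers hides a common shift \citep[cf.][]{carpentier}. What is new is a random change of scale that ranks cannot see. It opens gaps around thin slabs of many widths, and a recursively defined design makes these slabs imitate conditional association.

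\section{Method}\label{sec:method}

We observe $n$ iid copies of $(X,Y,Z)\sim P$, where $X,Y\in\{-1,1\}$ and $Z\in[0,1]^d$ has a Lebesgue density. The density is otherwise unrestricted, and $d$ is fixed. Write $f(z)=\E[X\mid Z=z]$, $g(z)=\E[Y\mid Z=z]$ and $c(z)=\operatorname{Cov}(X,Y\mid Z=z)$. The conditional $2\times2$ table is
\begin{equation}\label{eq:table}
q(x,y;f,g,c)=\tfrac14\{(1+fx)(1+gy)+cxy\}.
\end{equation}
Its determinant is $c/4$, and we denote its log odds ratio by $\theta(z)$.

Fix $L>0$. As in \citet{kang}, $P$ is \emph{marginally smooth} if $z\mapsto P_{X\mid Z=z}$ and $z\mapsto P_{Y\mid Z=z}$ are $L$-Lipschitz from the Euclidean distance to the Hellinger distance $\mcl D_H(p,p')=\{\frac12\sum(\sqrt p-\sqrt{p'})^2\}^{1/2}$. This implies that $f$ and $g$ are $2\sqrt2L$-Lipschitz. Conversely, it holds if $f$ and $g$ are $2L$-Lipschitz and bounded by $1/2$ in absolute value. The latter condition need only be checked on a set carrying $Z$, since a real function extends with the same Lipschitz constant and bound.

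Let $\mcl P_0$ be the set of marginally smooth laws with $X\perp Y\mid Z$. Fix $q_{\min}\in(0,1/4)$. Let $\mcl P_1(\rho)$ be the set of marginally smooth laws for which, almost surely, all four cell probabilities are at least $q_{\min}$ and $\theta(Z)\geq\rho$. The determinant formula gives
\begin{equation}\label{eq:cov}
c(Z)\geq4q_{\min}^2\,\rho\qquad\text{under }\mcl P_1(\rho).
\end{equation}

\begin{definition}[Rank test]
A rank test is a possibly randomized test that depends on the data only through $(X_i,Y_i)_{i\in[n]}$ and the rank of each $Z_{il}$ among $Z_{1l},\dots,Z_{nl}$, for $l\in[d]$.
\end{definition}

The risk of a test $\psi$ is
\[
\mcl R_n(\psi,\rho)=\sup_{P\in\mcl P_0}\E_{P^n}[\psi]+\sup_{P\in\mcl P_1(\rho)}\E_{P^n}[1-\psi].
\]
Fix $\alpha\in(0,1)$. Let $\rho_n^{\rm all}$ be the infimum of those $\rho>0$ for which some test has risk at most $\alpha$, and define $\rho_n^{\rm rank}$ in the same way with rank tests. Constants may depend on $d,L,q_{\min},\alpha$, and all bounds are for sufficiently large $n$.

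\begin{theorem}[Unrestricted benchmark]\label{thm:all}
For every $d\geq1$, $\rho_n^{\rm all}\asymp n^{-1/2}\vee n^{-4/(d+4)}$.
\end{theorem}

\subsection{A lower bound for all rank tests}

Our main result is the following.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\geq5$ and $\beta>\max\{3/(d+2),\,4/(d+5)\}$. Then
\[
\lim_{n\to\infty}\ \inf_{\psi\text{ a rank test}}\mcl R_n(\psi,n^{-\beta})=1 .
\]
\end{theorem}

An informal calculation explains the exponents. Take a slab of width $u$ on the rank scale, perpendicular to one axis. Ranks do not reveal whether, on the original scale, gaps of length $\Delta$ separate it from its neighbors. If they do, $f$ and $g$ can jump by $\Delta$ on the slab, and comparisons with nearby points outside it suggest a covariance of order $\Delta^2$. An axis has room for about $1/\Delta$ such slabs, a fraction $u/\Delta$ of the total. They can therefore imitate an average covariance $\rho$ if $\Delta=\rho/u$.

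We arrange that slabs of width $u$ affect only pairs of observations at distance about $u$. One slab meets about $n^2u^{d+1}$ such pairs, so it stays hidden if
\[
n^2u^{d+1}\Delta^4=n^2\rho^4u^{d-3}\ll1 .
\]
Widths above $\sqrt\rho$ need no hiding, because all slabs of such a width can be given gaps of length $\sqrt\rho$. Setting $u=\sqrt\rho$ gives $\rho\ll n^{-4/(d+5)}$. Our construction also requires $\Delta\ll n^{-1/d}$, so it stops at $u\approx\rho n^{1/d}$. Closer pairs carry negligible information when $n^2u^d\rho^2\ll1$, which gives $\rho\ll n^{-3/(d+2)}$.

\subsection{Upper bounds for rank tests}\label{sec:tests}

\begin{theorem}[Upper bounds]\label{thm:upper}
There is a constant $C$ such that
\[
\rho_n^{\rm rank}\leq C\times
\begin{cases}
n^{-1/2},& d\leq3,\\
n^{-1/2}(\log n)^4,& d=4,\\
n^{-4/(d+5)}(\log n)^{1/2},& d\geq5.
\end{cases}
\]
\end{theorem}

For $d\leq4$ we adjust for many overlapping strata at once. Let $H=\lceil\log_2n\rceil+1$. A \emph{dyadic box} is a product of $d$ dyadic subintervals of $\{1,\dots,2^{H-1}\}$, possibly of different lengths. Call it \emph{heavy} if it contains the rank vectors of at least $2H^d$ observations. Let $\Pi$ be the projection of $\mathbb R^n$ onto the orthogonal complement of the membership vectors of all heavy boxes. The test rejects for large $\mathbf X^\top\Pi\mathbf Y$, where $\mathbf X=(X_i)_{i\in[n]}$ and $\mathbf Y=(Y_i)_{i\in[n]}$.

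For $d\geq5$ we search for the unknown scale. Let $K=\lceil n^{2/(d+5)}\rceil$. A \emph{grid} $G$ specifies $K$ sample indices for each axis, with repetition allowed, and cuts that axis at the corresponding observations into right-closed intervals. Given two grids, select by a fixed rank-based rule $M\asymp n^2/K^d$ disjoint pairs of observations, each within one cell of the common refinement. Let $D(G,G')$ be the value of
\begin{equation}\label{eq:D}
D=\frac1{2M}\sum_{\text{pairs }\{i,i'\}}(X_i-X_{i'})(Y_i-Y_{i'}),
\end{equation}
which is a multiple of the CMH numerator for matched pairs. The test rejects for large $\min_G\max_{G'}D(G,G')$. The comparison through common refinements is in the spirit of \citet{gl}. We make no claim that this test is computationally efficient.

Since $3/(d+2)\leq4/(d+5)$ exactly when $d\geq7$, Theorems~\ref{thm:all}--\ref{thm:upper} give Table~\ref{tab:rates} and the following conclusion.

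\begin{corollary}[Price of invariance]
The ratio $\rho_n^{\rm rank}/\rho_n^{\rm all}$ is bounded for $d\leq3$, is $O(\log^4n)$ for $d=4$, and is at least a positive power of $n$ for every $d\geq5$. For every $d\geq7$,
\[
\rho_n^{\rm rank}=n^{-4/(d+5)+o(1)} .
\]
\end{corollary}

\subsection{CMH tests on rank-based strata}

Partition the observations into strata. In stratum $t$, let $n_t$ be the number of observations, and let $n_t^X,n_t^Y,n_t^{XY}$ count those with $X=1$, with $Y=1$, and with both. Omitting singletons and reading $0/0$ as $0$, set
\[
\mathrm{CMH}_n=\frac{\sum_t(n_t^{XY}-n_t^Xn_t^Y/n_t)}{(\sum_t\sigma_t^2)^{1/2}},\qquad
\sigma_t^2=\frac{n_t^X(n_t-n_t^X)\,n_t^Y(n_t-n_t^Y)}{n_t^2(n_t-1)} .
\]

\begin{theorem}[Failure of uniform T1E control]\label{thm:cmh}
Let $d\geq3$. Suppose that the strata are a possibly randomized function of the coordinatewise ranks of $Z_1,\dots,Z_n$ alone, and that there are at most $n/2$ of them. Then for every fixed critical value $x$,
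\[
\lim_{n\to\infty}\ \sup_{P\in\mcl P_0}P^n\{\mathrm{CMH}_n^2>x\}=1 .
\]
\end{theorem}

This covers the median-split stratification of \citet{kang} with its default stratum size of ten. It does not contradict their T1E theorem, which assumes stratum diameters $o(n^{-1/4})$. At $d=3$, a regular grid with order $n$ cells meets that assumption. Rank-based strata fail it in our example because they straddle gaps in the support of $Z$.

\section{Concluding remarks}

Theorem~\ref{thm:lower} carries over to continuous responses. Replace $X$ by $(1+X+2U)/4$, with $U$ an independent uniform variable on $[0,1]$, and do likewise for $Y$. This preserves CI and Hellinger distances, and $\theta$ becomes the log odds ratio of the coarsest dyadic window. The bound therefore applies to the full multiscale scan and to every refinement of it that remains rank-based in $Z$. The proof also reveals the transformed covariates themselves, rather than only their ranks. Hence the same bound holds for \emph{all} tests if smoothness is assumed only after an unknown strictly increasing transformation of each covariate.

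Our negative results are worst-case statements over the density of $Z$. The least favorable densities depend on $n$ and have gaps in their supports, and we claim no loss when the marginal densities of $Z$ are bounded away from zero. The exact exponents for $d=5,6$ remain open, as do the subpolynomial factors for $d=4$ and $d\geq7$.

\clearpage
\section*{Supplementary Materials}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Proofs of the results in the main text}

We write $\mathbf Z=(Z_i)_{i\in[n]}$ and $\mcl D_{TV}$ for the total variation distance. The constant $C$ may change from line to line.

\subsection{Proof of Theorem~\ref{thm:all}}

The following lemma supplies close pairs under any design.

\begin{lemma}\label{lem:pairs}
There is a universal $c_0>0$ with the following property. Take $k$ iid points from a density, and a fixed partition into at most $T$ cells, where $T\geq k$. With probability at least $1-2e^{-c_0k^2/T}$, there are at least $c_0k^2/T$ disjoint pairs of points, each within one cell.
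\end{lemma}

\begin{proof}
Take instead a Poisson number of points with mean $k/2$. This number exceeds $k$ with probability at most $e^{-k/6}$. Subdivide the cells into at most $2T$ pieces with expected counts $\lambda_t\leq1$. Independently, piece $t$ contains two or more points with probability at least $\lambda_t^2/(2e)$. By Cauchy--Schwarz these probabilities sum to at least $k^2/(16eT)$. Chernoff's bound finishes the proof.
\end{proof}

\emph{Upper bound.} Suppose that the pairs in \eqref{eq:D} are chosen using $\mathbf Z$ only. Given $\mathbf Z$, the summands are independent and bounded by $4$, with means
\[
c(Z_i)+c(Z_{i'})+\{f(Z_i)-f(Z_{i'})\}\{g(Z_i)-g(Z_{i'})\}.
\]
If each pair lies in a cube of side $1/K$, then by \eqref{eq:cov},
\begin{equation}\label{eq:mean}
\E[D\mid\mathbf Z]\leq CK^{-2}\ \text{ under }\mcl P_0,\qquad
\E[D\mid\mathbf Z]\geq4q_{\min}^2\rho-CK^{-2}\ \text{ under }\mcl P_1(\rho).
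\end{equation}
Use the regular partition with $K=\lceil n^{1/d}\vee n^{2/(d+4)}\rceil$ intervals per axis. Lemma~\ref{lem:pairs} gives $M\asymp n^2/K^d$ pairs with probability tending to one. By Chebyshev's inequality, thresholding $D$ has risk at most $\alpha$ once $\rho\geq C(K^{-2}+M^{-1/2})$. This is the stated order.

\emph{Lower bound.} Let $\kappa>0$ be a small constant. Taking $f=g=0$ and comparing $c=0$ with $c=\kappa n^{-1/2}$ gives the term $n^{-1/2}$, since the $\chi^2$ divergence is at most $e^{\kappa^2}-1$.

For the other term, let $K=\lceil n^{2/(d+4)}\rceil$ and $a=\kappa/K$. Let $Z$ be uniform on the $K^d$ cubes of side $1/(2K)$ concentric with the regular cells. The alternative has $f=g=0$ and $c=a^2$, so $\theta\geq a^2$. The null has $c=0$ and $f=g=a\xi_t$ on cube $t$, with independent uniform signs $\xi_t$. It is marginally smooth for small $\kappa$. The likelihood ratio of one null observation to the alternative is $1+\xi_ta(x+y)/(1+a^2xy)$. With $\xi'$ an independent copy of $\xi$, the likelihood ratio of the null mixture has second moment
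\[
\E\Big(1+\frac{2a^2}{(1+a^2)K^d}\sum_t\xi_t\xi_t'\Big)^n\leq\exp(2n^2a^4/K^d)\leq e^{2\kappa^4}.
\]
For small $\kappa$, every test therefore has risk greater than $\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

For each hypothesis $h\in\{0,1\}$ we construct a random law of $(X,Y,V)$, with $V\in[0,1)^d$ and conditional covariance $h\rho$. We show that a coordinatewise increasing map $Z=\phi(V)$ makes it marginally smooth. We then show that the two mixtures cannot be distinguished from observations of $(X,Y,V)$.

\paragraph{Step 1: scales.}
The risk is monotone in $\rho$, so we may assume $\beta<1$. Fix $\beta'$ with $\max\{3/(d+2),4/(d+5)\}<\beta'<\beta$. Note that $\beta'>2/d$, because $d\geq5$. For a fixed $\varepsilon>0$, put
\begin{gather*}
\rho=n^{-\beta},\qquad\bar\rho=n^{-\beta'},\qquad b=\lceil n^{(1+\varepsilon)/d}\rceil,\qquad N=b^d,\\
\tau=4n/N,\qquad m=\lceil n^\varepsilon\rceil,\qquad R=\lceil2/\varepsilon\rceil .
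\end{gather*}
Choose $\varepsilon$ so small that
\begin{equation}\label{eq:par}
mb^2\bar\rho\to0,\qquad m^{d+1}\rho/\bar\rho\to0,\qquad m^dN^3\bar\rho^{\,d+2}\to0,\qquad m^dN^2\bar\rho^{\,(d+5)/2}=O(n^{-\varepsilon}).
\end{equation}
Let $u_j=1/(bm^j)$, and let $J$ be the largest $j$ with $u_j\geq b\bar\rho$. Then $J\geq1$ by \eqref{eq:par}, and $J\leq1/\varepsilon$ because $m^J\leq n$. Let $\kappa>0$ be a small constant, chosen in Lemma~\ref{lem:adm} in terms of $\varepsilon$ and $L$. Constants in this proof may depend on $\beta,\beta',\varepsilon$ and $\kappa$.

For $0\leq j\leq J$, the \emph{level-$j$ cubes} are the half-open cells of the regular partition of $[0,1)^d$ with side $u_j$. The $N$ cubes of level $0$ are called \emph{blocks}. For $1\leq j\leq J$ and $l\in[d]$, a \emph{$(j,l)$-slab} is a set $\{v:ku_j\leq v_l<(k+1)u_j\}$ with $k$ an integer. We write $s_{jl}(v)$ for the one containing $v$. Set
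\[
\Delta_j=\max\{\bar\rho^{1/2},\ \bar\rho/u_j\}\leq1/b .
\]
Level $j$ is \emph{coarse} if $u_j\geq\bar\rho^{1/2}$, and \emph{fine} otherwise.

\paragraph{Step 2: slab parameters.}
Each slab $s$ will carry a parameter $(a_s,c_s)$. Define the rectangle
\[
\mcl K_j=[\kappa\Delta_j^2,\,2\kappa\Delta_j^2]\times[0,\,m^{-d-1}\Delta_j^2].
\]
By \eqref{eq:par}, $\rho\leq m^{-d-1}\Delta_j^2$ at every level.

\begin{lemma}\label{lem:mom}
For each fine level $j$ there are probability measures $\nu_{j,0}$ and $\nu_{j,1}$ that agree on all polynomials of degree at most $2R^2$ in each variable, such that $\nu_{j,h}$ is supported on $\{(0,h\rho)\}\cup\mcl K_j$ and $\nu_{j,h}(\mcl K_j)\leq Cm^{d+1}\rho/\Delta_j^2$.
\end{lemma}

\begin{proof}
Rescale the axes so that $\mcl K_j$ becomes $[1,2]\times[0,1]$. The point $(0,\rho)$ becomes $(0,x)$, where $x=m^{d+1}\rho/\Delta_j^2\leq1$. Fix a product grid of $(2R^2+1)^2$ nodes $y_k$ in the rectangle, with Lagrange polynomials $\ell_k$. Put $\lambda_k=\ell_k(0,x)-\ell_k(0,0)$. Every polynomial $F$ of the stated degree satisfies
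\[
F(0,x)-F(0,0)=\sum_k\lambda_kF(y_k).
\]
Moreover $\sum_k\lambda_k=0$ and $\sum_k|\lambda_k|\leq Cx$. The measures $\delta_{(0,0)}+\sum_k\lambda_k^+\delta_{y_k}$ and $\delta_{(0,x)}+\sum_k\lambda_k^-\delta_{y_k}$ thus have the same mass and agree on every such $F$. Normalize them.
\end{proof}

Under hypothesis $h$, draw $(a_s,c_s)\sim\nu_{j,h}$ independently for all slabs of all fine levels $j$. At coarse levels set $(a_s,c_s)=(\kappa\Delta_j^2,\rho)$ under both hypotheses. A slab of level $j$ is \emph{open} if its parameter lies in $\mcl K_j$. Let $\gamma_s=(c_s-h\rho)/a_s$ for open slabs, and $\gamma_s=0$ otherwise. For every slab,
\begin{equation}\label{eq:gamma}
c_s=h\rho+\gamma_sa_s,\qquad|\gamma_s|\leq m^{-d-1}/\kappa .
\end{equation}

\paragraph{Step 3: the design.}
Fix a block $B$. We define a finite tree of \emph{states}, which depends neither on $h$ nor on the slab parameters. A state $\omega$ has a level $j(\omega)$, a weight $w(\omega)\geq0$, a set $\Lambda(\omega)$ of labels $(j,l)$, and an intensity $\mu_\omega$ on $B$. The intensity is constant on cubes of level $j(\omega)$, and its total mass $|\mu_\omega|$ is at most $\tau$. The root has level $0$, weight $1$, no labels, and constant intensity of mass $\tau$.

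Let $\mathbf v=(v_1,\dots,v_r)\in B^r$ with $1\leq r\leq R$. Its \emph{type} relative to $\omega$ is the lexicographically first $(j,l)$, with $j(\omega)<j\leq J$, such that the $r$ points lie in distinct $(j,l)$-slabs. Its \emph{depth} is then $j$. If no such label exists, $\mathbf v$ is \emph{unresolved} and has depth $J+1$. Whether the type equals $(j,l)$ depends only on the level-$j$ cubes containing the points.

Fix numbers $e_0,\dots,e_R$ with
\begin{equation}\label{eq:diff}
\sum_{t=0}^Re_t\,t^k=1\{k=1\},\qquad0\leq k\leq R,
\end{equation}
where $0^0=1$. They exist because the Vandermonde matrix is invertible. A state $\omega$ has one child $\omega'$ for each choice of:
\begin{itemize}
\item a label $(j,l)$ with $j(\omega)<j\leq J$;
\item a set $\mcl A=\{A_1,\dots,A_r\}$ of $1\leq r\leq R$ level-$j$ cubes in $B$, listed in a fixed order, such that the tuples in $A_1\times\dots\times A_r$ have type $(j,l)$ relative to $\omega$;
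\item a vector $t\in\{0,\dots,R\}^r$.
\end{itemize}
The child has level $j$ and labels $\Lambda(\omega)\cup\{(j,l)\}$. Its intensity, its weight, and an auxiliary coefficient are
\begin{equation}\label{eq:child}
\mu_{\omega'}=\frac{\tau}{R^2u_j^d}\sum_{k=1}^rt_k1_{A_k},\qquad
w(\omega')=\frac{w(\omega)}{m^d}\prod_{k=1}^r\frac{\int_{A_k}\mu_\omega}{\tau},\qquad
\chi_{\omega'}=m^dR^{2r}\prod_{k=1}^re_{t_k}.
\end{equation}

Independently in each block, draw a state with probability $w(\omega)e^{|\mu_\omega|}/W_*$, where $W_*\geq1$ is the normalizing constant. Then draw a Poisson process with intensity $\mu_\omega$. The exponential factors cancel, so the joint density of the state and of $r$ randomly ordered points is
\begin{equation}\label{eq:dens}
\frac{w(\omega)}{W_*\,r!}\prod_{i=1}^r\mu_\omega(v_i).
\end{equation}

\begin{lemma}\label{lem:design}
The state of a block differs from the root with probability at most $Cm^{-d}$. For $1\leq j\leq J+1$, let $E_j$ be the event that the block has between $1$ and $R$ points and that their depth, relative to its state, is at least $j$. Then $\mathbb P(E_j)\leq Cm^{-d(j-1)}$. If $j\leq J$ and $s$ is a slab of level $j$, then
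\[
\mathbb P(E_j\text{ and some point of the block lies in }s)\leq Cm^{-j-d(j-1)} .
\]
\end{lemma}

\begin{proof}
Let $\omega$ have level $i<j$. We claim that for $1\leq r\leq R$,
\begin{equation}\label{eq:tie}
(\mu_\omega/\tau)^{\otimes r}\{\text{depth}\geq j\}\leq R^{2d}m^{-d(j-1-i)} .
\end{equation}
This is trivial if $j=i+1$. Otherwise, the event requires that for each $l$ some two points share a $(j-1,l)$-slab. Given the level-$i$ cubes of the points, all their coordinates are independent and uniform. The $d$ requirements are then independent, and each has probability at most $R^2m^{-(j-1-i)}$. This proves \eqref{eq:tie}.

Let $W_j$ be the total weight of the states of level $j$. By \eqref{eq:child} and \eqref{eq:tie},
\[
W_j\leq C\sum_{i<j}W_i\,m^{-d(j-i)} .
\]
Since $W_0=1$ and $J$ is bounded, $W_j\leq Cm^{-dj}$. The first assertion follows. By \eqref{eq:dens}, \eqref{eq:tie} and $\tau\leq1$,
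\[
\mathbb P(E_j)\leq C\sum_{i\geq j}W_i+C\sum_{i<j}W_i\,m^{-d(j-1-i)}\leq Cm^{-d(j-1)} .
\]

For the last assertion, take one coordinate of $B$ and permute by translations the $m$ subintervals of level $i+1$ in one interval of level $i$. Such maps preserve Lebesgue measure and the families of cubes and slabs within $B$. They therefore permute the states, preserving weights and types. The group they generate is transitive on the $m^j$ slabs with label $(j,l)$ that meet $B$. The probability in question is thus the same for all these slabs, and on $E_j$ at most $R$ of them are occupied.
\end{proof}

\paragraph{Step 4: the responses.}
In each block, attach signs $\xi_s,\xi_s'\in\{-1,1\}$ to every slab $s$ that meets it. Different blocks have separate signs. On a block in state $\omega$, define
\[
f_\omega(v)=\sum_{(j,l)\in\Lambda(\omega)}\sqrt{a_{s_{jl}(v)}}\;\xi_{s_{jl}(v)},\qquad
g_\omega(v)=\sum_{(j,l)\in\Lambda(\omega)}\sqrt{a_{s_{jl}(v)}}\;\xi'_{s_{jl}(v)} .
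\]
Each sum has at most $J$ terms and is $O(1/b)$. Let $\E_\xi$ denote expectation over independent uniform signs. If $\omega$ was created from $(j,l,\mcl A,t)$, let $s_k$ be the $(j,l)$-slab containing $A_k$, and put
\[
\Gamma_\omega=\prod_{k=1}^r(1+\gamma_{s_k}\xi_{s_k}\xi'_{s_k})-1 .
\]
For the root put $\chi_\omega=\Gamma_\omega=0$. The slabs $s_k$ are distinct, so $\E_\xi\Gamma_\omega=0$. Also $|\chi_\omega\Gamma_\omega|\leq C/m<1$ by \eqref{eq:gamma} and \eqref{eq:child}. Hence $1+\chi_\omega\Gamma_\omega$ is a probability density with respect to uniform signs. Given the states and slab parameters, draw the signs from this density, independently across blocks.

Joining the blocks gives functions $\mu,f,g$ on $[0,1)^d$. Each point $v$ of the Poisson process independently receives a mark $(X,Y)$ from $q(\cdot,\cdot\,;f(v),g(v),h\rho)$. Let $\Q_h$ be the law of this marked process, averaged over slab parameters, states and signs.

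\begin{lemma}\label{lem:adm}
If $\kappa$ is small enough, the following holds with probability $1-o(1)$ under either hypothesis. We have $|\mu|\geq2n$, and there is a coordinatewise strictly increasing map $\phi$ such that, for a marked point with $V\sim\mu/|\mu|$, the law of $(X,Y,\phi(V))$ lies in $\mcl P_0$ if $h=0$ and in $\mcl P_1(\rho)$ if $h=1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:design} and Markov's inequality, with probability $1-o(1)$ at least half of the blocks are in the root state. Then $|\mu|\geq N\tau/2=2n$.

Let $O_{jl}$ be the number of open $(j,l)$-slabs. At a coarse level, $\Delta_jO_{jl}=\bar\rho^{1/2}/u_j\leq1$. At a fine level, Lemma~\ref{lem:mom} gives
\[
\E[\Delta_jO_{jl}]\leq\frac{Cm^{d+1}\rho}{\Delta_ju_j}=\frac{Cm^{d+1}\rho}{\bar\rho}\to0 .
\]
So with probability $1-o(1)$, $\Delta_jO_{jl}\leq1$ for all $(j,l)$. On this event, writing $[s^-,s^+)$ for the interval that defines a slab $s$, set
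\[
\phi_l(x)=\frac1{2+2J}\Big[x+\frac{\lfloor bx\rfloor}{b}+\sum_{j=1}^J\Delta_j\sum_{\text{open }(j,l)\text{-slabs }s}\big(1\{x\geq s^-\}+1\{x\geq s^+\}\big)\Big].
\]
This map is strictly increasing and piecewise affine, with values in $[0,1]$. In particular, $\phi(V)=(\phi_l(V_l))_{l\in[d]}$ has a density.

Take points $v,v'$ and let $\delta=(2+2J)\|\phi(v)-\phi(v')\|_\infty$. If they lie in different blocks, then $\delta\geq1/b\geq\Delta_j$ for all $j$. If they lie in the same block, the $(j,l)$-term of $f$ can differ between them only when their $(j,l)$-slabs are distinct and at least one is open. In that case $\delta\geq\Delta_j$. In both situations,
\[
|f(v)-f(v')|\leq2J\sqrt{2\kappa}\,\delta,
\]
and the same holds for $g$. Since $J\leq1/\varepsilon$, a small fixed $\kappa$ gives marginal smoothness.

For $h=0$, the table \eqref{eq:table} is a product. For $h=1$, its cells tend uniformly to $1/4$ and its determinant is $\rho/4$, so $\theta=(4+o(1))\rho\geq\rho$.
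\end{proof}

\paragraph{Step 5: an exact cancellation.}
We compare $\Q_h$ with a simpler law $\tilde\Q_h(c_*)$, where $c_*\in\{0,\rho\}$. Draw slab parameters, states and points as before, but take all signs independent and uniform. In a block with state $\omega$ and between $1$ and $R$ points, draw the marks independently from $q(\cdot,\cdot\,;f_\omega(v_i),g_\omega(v_i),c_i)$, where
\[
c_i=\begin{cases}c_{s_{jl}(v_i)},&\text{if }\mathbf v\text{ has type }(j,l)\text{ relative to }\omega,\\ c_*,&\text{if }\mathbf v\text{ is unresolved.}\end{cases}
\]
In a block with more than $R$ points, draw uniform marks. All these tables have cells at least $1/8$ for large $n$. The index $h$ enters $\tilde\Q_h(c_*)$ only through the priors $\nu_{j,h}$.

\begin{lemma}\label{lem:exact}
For $h=0,1$, we have $\mcl D_{TV}(\Q_h,\tilde\Q_h(h\rho))\leq N\tau^{R+1}\to0$.
\end{lemma}

\begin{proof}
Condition on the slab parameters, so that blocks are independent under both laws. A block has more than $R$ points with probability at most $\tau^{R+1}$. It therefore suffices to show that the two laws of a block have the same density at every marked configuration with $r\leq R$ points.

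Fix such a configuration, and write $q_{\omega,i}(c)=q(x_i,y_i;f_\omega(v_i),g_\omega(v_i),c)$. By \eqref{eq:dens}, its density under $\Q_h$, multiplied by $W_*r!$, is
\begin{equation}\label{eq:split}
\sum_\omega w(\omega)\prod_i\mu_\omega(v_i)\;\E_\xi\prod_iq_{\omega,i}(h\rho)
+\sum_{\omega'}w(\omega')\chi_{\omega'}\prod_i\mu_{\omega'}(v_i)\;\E_\xi\Big[\Gamma_{\omega'}\prod_iq_{\omega',i}(h\rho)\Big].
\end{equation}
In the second sum, fix the parent $\omega$ and the choice $(j,l,\mcl A)$, and sum over $t$. The expectation does not depend on $t$. The product of intensities vanishes unless all points lie in $\bigcup_kA_k$. In that case it is proportional to $\prod_kt_k^{r_k}$, where $r_k\leq R$ is the number of points in $A_k$. Hence \eqref{eq:diff} and \eqref{eq:child} give
\[
\sum_tw(\omega')\chi_{\omega'}\prod_i\mu_{\omega'}(v_i)=w(\omega)\prod_i\mu_\omega(v_i)
\]
if $\mathbf v$ consists of exactly one point in each cube of $\mcl A$, and the sum is zero otherwise. Thus the children of $\omega$ contribute nothing if $\mathbf v$ is empty or unresolved relative to $\omega$. In all other cases only one choice $(j,l,\mcl A)$ can contribute, and $(j,l)$ is the type of $\mathbf v$.

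For that choice, the slabs $s_i=s_{jl}(v_i)$ are distinct. Their signs do not occur in $f_\omega$ or $g_\omega$, because $j>j(\omega)$. Averaging over the two signs of $s_i$, and using \eqref{eq:table} and \eqref{eq:gamma},
\[
\E_{\xi_{s_i},\xi'_{s_i}}\big[q_{\omega',i}(h\rho)\big]=q_{\omega,i}(h\rho),\qquad
\E_{\xi_{s_i},\xi'_{s_i}}\big[(1+\gamma_{s_i}\xi_{s_i}\xi'_{s_i})\,q_{\omega',i}(h\rho)\big]=q_{\omega,i}(c_{s_i}).
\]
The children of $\omega$ therefore contribute
\[
w(\omega)\prod_i\mu_\omega(v_i)\;\E_\xi\Big[\prod_iq_{\omega,i}(c_{s_i})-\prod_iq_{\omega,i}(h\rho)\Big].
\]
Adding this to the term of $\omega$ in the first sum of \eqref{eq:split} replaces $h\rho$ by $c_{s_i}$. The result is $W_*r!$ times the density under $\tilde\Q_h(h\rho)$. Finally, $N\tau^{R+1}\leq Cn^{1-\varepsilon R}\leq C/n$.
\end{proof}

\paragraph{Step 6: the open slabs cannot be found.}

\begin{lemma}\label{lem:tv}
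$\mcl D_{TV}(\tilde\Q_1(\rho),\tilde\Q_0(0))\to0$.
\end{lemma}

\begin{proof}
First change $c_*$ from $\rho$ to $0$. Given everything except the marks, this affects only points in unresolved blocks, and each contributes at most $C\rho^2$ to the Kullback--Leibler divergence. By Lemma~\ref{lem:design} and $u_J<mb\bar\rho$, the expected total is at most
\[
C\rho^2Nm^{-dJ}=C\rho^2N^2u_J^d\leq Cm^dN^3\bar\rho^{\,d+2}\to0 .
\]
Pinsker's inequality gives $\mcl D_{TV}(\tilde\Q_1(\rho),\tilde\Q_1(0))\to0$.

Next change the priors of the fine slabs from $\nu_{j,1}$ to $\nu_{j,0}$, one slab at a time. There are at most $dJ/u_J\leq Cn$ of them. It suffices to show that each change costs $O(n^{-2})$ in total variation.

Fix a fine $(j,l)$-slab $s$, and write $\eta=(a_s,c_s)$. Condition on all states and point locations, and on the parameters and signs of all other slabs. These variables are independent of $\eta$. Given them and $\eta$, the marks of different blocks are independent, because the signs of $s$ are separate in each block.

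The marks of a block can depend on $\eta$ only if it has at most $R$ points, one of them lies in $s$, and $(j,l)$ is either a label of its state or the type of its points. Either possibility forces depth at least $j$. Let $\mcl B$ be the set of blocks that satisfy $E_j$ and have a point in $s$. Since $N/b$ blocks meet $s$, Lemma~\ref{lem:design} gives
\[
\E|\mcl B|\leq C(N/b)\,m^{-j-d(j-1)}=Cm^dN^2u_j^{d+1}.
\]
At a fine level, $\Delta_j=\bar\rho/u_j$ and $u_j<\bar\rho^{1/2}$. Hence, by \eqref{eq:par},
\begin{equation}\label{eq:snr}
\Delta_j^4\,\E|\mcl B|\leq Cm^dN^2\bar\rho^{\,4}u_j^{d-3}\leq Cm^dN^2\bar\rho^{\,(d+5)/2}\leq Cn^{-\varepsilon}.
\end{equation}

For $B\in\mcl B$, let $p_B(\eta)$ be the conditional probability mass function of its marks. It is a product of at most $R$ tables \eqref{eq:table}, averaged over the two signs of $s$ in $B$. The averaging removes all odd powers of $\sqrt{a_s}$. So $p_B(\eta)$ is a polynomial of degree at most $R$ in each coordinate of $\eta$, with bounded coefficients, and $p_B(0)\geq8^{-R}$. Write $p_B(\eta)=p_B(0)\{1+F_B(\eta)\}$. Then $F_B(\eta)$ has mean zero under $p_B(0)$, and $|F_B(\eta)|\leq C\Delta_j^2$ on the supports of both priors.

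Relative to $\prod_{B\in\mcl B}p_B(0)$, the difference of the two mixture densities is
\[
\sum_{S\subseteq\mcl B}\ \int\prod_{B\in S}F_B(\eta)\,(\nu_{j,1}-\nu_{j,0})(d\eta).
\]
Terms with $|S|\leq2R$ vanish by Lemma~\ref{lem:mom}. Terms with different $S$ are orthogonal, since the $F_B$ are centered and depend on different blocks. The squared conditional total variation distance is therefore at most
\[
\sum_{k>2R}\binom{|\mcl B|}{k}(C\Delta_j^4)^k .
\]
Blocks belong to $\mcl B$ independently, so $\E\binom{|\mcl B|}{k}\leq(\E|\mcl B|)^k/k!$. By Jensen's inequality and \eqref{eq:snr}, the cost of the change is at most
\[
\Big\{\sum_{k>2R}\frac{(Cn^{-\varepsilon})^k}{k!}\Big\}^{1/2}\leq Cn^{-\varepsilon R}\leq Cn^{-2}.\qedhere
\]
\end{proof}

Now we prove Theorem~\ref{thm:lower}. Lemmas~\ref{lem:exact} and~\ref{lem:tv} give $\mcl D_{TV}(\Q_0,\Q_1)\to0$. Given a rank test $\psi$, order the points of the marked process at random and apply $\psi$ to the first $n$, accepting if there are fewer. Call this test $\psi'$.

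On the event of Lemma~\ref{lem:adm}, there are at least $n$ points with probability $1-o(1)$. Given $\mu,f,g$ and the number of points, the marked points are iid. The ranks of the $V_i$ equal those of the $\phi(V_i)$. Consequently, uniformly over rank tests,
\[
\mcl R_n(\psi,\rho)\geq\E_{\Q_0}[\psi']+\E_{\Q_1}[1-\psi']-o(1)\geq1-o(1).
\]
The test that always accepts has risk one, which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Write $\mathbf f=(f(Z_i))_{i\in[n]}$ and $\mathbf g=(g(Z_i))_{i\in[n]}$.

\begin{lemma}\label{lem:proj}
If $\Pi$ is an orthogonal projection determined by $\mathbf Z$, then
\[
\E[\mathbf X^\top\Pi\mathbf Y\mid\mathbf Z]=\mathbf f^\top\Pi\mathbf g+\sum_i\Pi_{ii}\,c(Z_i),\qquad\operatorname{Var}(\mathbf X^\top\Pi\mathbf Y\mid\mathbf Z)\leq Cn .
\]
\end{lemma}

\begin{proof}
Given $\mathbf Z$, the pairs $(X_i-f(Z_i),Y_i-g(Z_i))$ are independent, centered and bounded. Expanding in them gives the mean. The two linear terms have variances at most $\|\Pi\mathbf f\|^2\leq n$ and $\|\Pi\mathbf g\|^2\leq n$. The bilinear term has variance at most $C\sum_{i,i'}\Pi_{ii'}^2\leq Cn$.
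\end{proof}

\emph{The case $d\leq4$.} Take $\Pi$ as in Section~\ref{sec:tests}. Dyadic boxes have $H^d$ shapes, and boxes of one shape are disjoint. So there are at most $n/2$ heavy boxes, and $\operatorname{tr}\Pi\geq n/2$.

The observations in a cube of $[0,1]^d$ are those whose rank vectors lie in some product of integer intervals. As in range searching \citep{bentley}, that product is a disjoint union of at most $(2H)^d$ dyadic boxes. The membership vector of the cube is therefore the sum of a vector annihilated by $\Pi$ and the indicator of at most $(2H)^d\cdot2H^d$ observations in the cube.

Let $\mathbf f_k$ be obtained from $\mathbf f$ by moving each $Z_i$ to the center of its dyadic cube of side $2^{-k}$, and put $\mathbf f_{-1}=0$. The vector $\mathbf f_k-\mathbf f_{k-1}$ is constant on each of $2^{kd}$ disjoint cubes, and its entries are $O(2^{-k})$. Hence $\|\Pi(\mathbf f_k-\mathbf f_{k-1})\|\leq CH^d2^{k(d/2-1)}$. For any $k_0\geq0$,
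\[
\|\Pi\mathbf f\|\leq CH^d\sum_{k=0}^{k_0}2^{k(d/2-1)}+C\sqrt n\,2^{-k_0}.
\]
For $d\leq3$, taking $2^{k_0}\asymp n^{1/4}$ gives $\|\Pi\mathbf f\|\leq Cn^{1/4}$. For $d=4$, taking $2^{k_0}\asymp n^{1/4}/H^2$ gives $\|\Pi\mathbf f\|\leq Cn^{1/4}H^2$. The same bounds hold for $\mathbf g$. Thus $|\mathbf f^\top\Pi\mathbf g|$ is at most $C\sqrt n$ for $d\leq3$, and at most $C\sqrt nH^4$ for $d=4$.

The sum $\sum_i\Pi_{ii}c(Z_i)$ is zero under $\mcl P_0$ and at least $2q_{\min}^2n\rho$ under $\mcl P_1(\rho)$. Reject when $\mathbf X^\top\Pi\mathbf Y>q_{\min}^2n\rho$. Lemma~\ref{lem:proj} and Chebyshev's inequality give the first two bounds.

\emph{The case $d\geq5$.} Let $T=(2K+1)^d\geq n$ and $M=\lfloor c_0n^2/(4T)\rfloor\asymp K^5$. There are at most $n^{2dK}$ pairs of grids, and each induces a partition of the sample that depends only on ranks.

Fix $(G,G')$ and condition on the at most $2dK$ observations that define the cuts. The common refinement is then a fixed partition with at most $T$ cells, and at least $n/2$ iid observations remain. By Lemma~\ref{lem:pairs} and a union bound, all the refinements contain $M$ disjoint pairs, except with probability at most $2n^{2dK}e^{-M}\to0$. Let the test accept on the exceptional event.

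Given $\mathbf Z$, Hoeffding's inequality and a second union bound show that, with probability $1-o(1)$,
\[
\max_{G,G'}\big|D(G,G')-\E[D(G,G')\mid\mathbf Z]\big|\leq C\sqrt{\frac{K\log n}{M}}\leq CK^{-2}\sqrt{\log n}.
\]
Some grid $G^*$ partitions the sample exactly as the regular partition of side $1/K$ does: on each axis, cut at the largest observation in each occupied interval. So \eqref{eq:mean} applies whenever $G=G^*$ or $G'=G^*$. Writing $\hat D=\min_G\max_{G'}D(G,G')$, we obtain
\begin{align*}
\hat D&\leq\max_{G'}D(G^*,G')\leq CK^{-2}\sqrt{\log n}&&\text{under }\mcl P_0,\\
\hat D&\geq\min_GD(G,G^*)\geq4q_{\min}^2\rho-CK^{-2}\sqrt{\log n}&&\text{under }\mcl P_1(\rho),
\end{align*}
with probability tending to one uniformly. Rejecting when $\hat D>2q_{\min}^2\rho$ proves the last bound. \qed

\subsection{Proof of Theorem~\ref{thm:cmh}}

Let $V_1,\dots,V_n$ be iid uniform on $[0,1]^d$, and form the strata from their ranks. Let $\pi$ be a permutation of $[n]$ whose cycles are the strata. There are at most $n/2$ strata, so $\pi(i)\neq i$ for at least $n/2$ indices.

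Put $\delta=n^{-1/d}/\log n$. With probability $1-o(1)$, both of the following hold:
\begin{enumerate}
\item[(a)] $\|V_i-V_{\pi(i)}\|_\infty>\delta$ for at least $n/4$ indices $i$;
\item[(b)] every set $\{v:|v_l-t|\leq\delta\}$ contains at most $6n\delta$ points.
\end{enumerate}
For (a), the expected number of points with another point within distance $\delta$ is at most $n^2(2\delta)^d=o(n)$. For (b), apply Chernoff's bound to consecutive intervals of length $\delta$ on each axis.

For a cut $(l,t)\in[d]\times[0,1]$, let $N(l,t)$ count the indices $i$ such that $|V_{il}-t|\leq\delta$ and $t$ lies strictly between $V_{il}$ and $V_{\pi(i)l}$. For a uniformly random cut, (a) shows that $N(l,t)$ has mean at least $n\delta/(4d)$, while (b) gives $N(l,t)\leq6n\delta$. Hence $N(l,t)\geq n\delta/(8d)$ with probability at least $1/(48d)$. Call such a cut \emph{good}.

Fix $k$, and draw $k$ uniform cuts $(l_r,t_r)$ independently of each other and of everything above. Define
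\[
\phi_l(y)=\frac12\Big(y+\sum_{r:\,l_r=l}2^{-r}1\{y>t_r\}\Big),\qquad F(v)=\kappa\sum_{r=1}^k2^{-r}1\{v_{l_r}>t_r\}.
\]
Let $Z=\phi(V)$, and let $X$ and $Y$ be conditionally independent with common mean $F(V)$. Since $|F(v)-F(v')|\leq2\kappa\|\phi(v)-\phi(v')\|_1$, this law lies in $\mcl P_0$ for a small fixed $\kappa$. The ranks of $Z$ are those of $V$, so the strata are unchanged.

Let $\Pi$ be the projection that subtracts stratum means. The numerator of $\mathrm{CMH}_n$ equals $\mathbf X^\top\Pi\mathbf Y/4$, and $\sum_t\sigma_t^2\leq n/8$. The values of $F$ at two points separated by a cut differ by at least $\kappa2^{-k}$. If one of the cuts is good, then
\[
\|\Pi\mathbf f\|^2\geq\frac14\sum_i\{F(V_i)-F(V_{\pi(i)})\}^2\geq\frac{\kappa^24^{-k}}{32d}\,n\delta .
\]
For $d\geq3$ we have $n\delta/\sqrt n\to\infty$. By Lemma~\ref{lem:proj}, applied given the cuts and the strata, $\mathrm{CMH}_n\to\infty$ in probability on this event. Averaging over the cuts,
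\[
\liminf_{n\to\infty}\ \sup_{P\in\mcl P_0}P^n\{\mathrm{CMH}_n^2>x\}\geq1-\Big(1-\frac1{48d}\Big)^k .
\]
Letting $k\to\infty$ completes the proof. \qed

\end{document}
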